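# Provable Embedding and Stable Forecasting with Echo State Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An echo state network (ESN) is a recurrent network with untrained weights. Hart, Hook and Dawes conjectured that a generic ESN with more than $2m$ neurons, driven by a generic scalar observation of an $m$-dimensional dynamical system, embeds that system in its state space. We prove this conjecture for all real-analytic activations with derivative in $(0,1]$, including tanh and the logistic function, under an explicit rank condition on the weights. We also give almost-sure guarantees for random weights. Finally, we show that a suitable readout makes the embedded system attract nearby states at any prescribed linear rate. The proofs build on the layer-by-layer inversion used to show that generator networks are near-isometries.

## 1 Introduction

ESNs forecast chaotic systems remarkably well, although their recurrent weights are drawn at random (Jaeger and Haas, 2004; Lu et al., 2018). The usual explanation is that the network synchronizes with the system, so that its state becomes a function $f(x)$ of the hidden state $x$. This explanation is complete only if $x$ can be recovered stably from $f(x)$.

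The *ESN Embedding Conjecture* of Hart et al. (2020) asserts that $f$ is generically a $C^1$ embedding once the number of neurons exceeds twice the dimension of the system. They proved that this happens with positive probability. To our knowledge, genericity has since been established only for linear networks, or when the recurrence may be perturbed outside the class of neural networks; see Section 4. The difficulty is that the sensitivity of a nonlinear network to its past inputs varies along each orbit and may lose rank.

Our starting point is the work of Latorre Gómez, Eftekhari and Cevher (2019) on generative priors. Their guarantees rest on the generator being a smooth near-isometry. They obtain this property by perturbing the weights slightly and then inverting the network one layer at a time.

An unrolled ESN is an infinitely deep network of constant width. It receives only one scalar per layer, so their argument does not yield injectivity in $x$. It does show that *rank gained at any depth survives to the output*. A loss of rank at the output must therefore occur at every depth simultaneously, and we prove that this event has arbitrarily large codimension. Three contributions follow.

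**1. Embedding guarantees:** Theorem 1 proves the conjecture for analytic activations, with $2m+1$ neurons and any fixed bias.

**2. Random weights:** Theorem 2 gives guarantees that hold with probability one, and also covers fractal attractors.

**3. Forecasting guarantees:** Theorem 3 shows that the same network can run autonomously with the embedded system as an attractor, and tolerates errors in its readout.

## 2 Echo State Networks

Let $M$ be a compact connected Riemannian manifold of dimension $m\ge1$ without boundary. Let $\phi:M\to M$ be a $C^1$ diffeomorphism with inverse $\psi$, and let $\omega\in C^1(M)$ be the *observation*. On input $u\in\mathbb R$, an ESN updates its state $r\in\mathbb R^n$ to
$$F(r,u):=\sigma(Ar+Wu+b),\tag{1}$$
where $\sigma$ acts entrywise. The bias $b\in\mathbb R^n$ is arbitrary and fixed. The weights are $\theta=(A,W)\in\mathbb R^{n\times n}\times\mathbb R^n$. We work in the standard regime for differentiable synchronization,
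$$\Theta:=\{\theta: aL<1\},\qquad a:=\|A\|_2,\qquad L:=\max\{1,\sup\nolimits_x\|D\psi(x)\|\}.$$
When $|\sigma'|\le1$, the contraction principle gives a unique continuous *echo state map* $f:M\to\mathbb R^n$ with
$$f(x)=F(f(\psi x),\omega(x)).\tag{2}$$

Set $S(x):=\operatorname{diag}\sigma'(Af(\psi x)+W\omega(x)+b)$, $J:=SA$ and $v:=SW$. The sensitivity of the present state to the input received $t$ steps ago is
$$c_t(x):=J(x)J(\psi x)\cdots J(\psi^{t-1}x)\,v(\psi^tx).\tag{3}$$
We call $x$ *controllable* if $\{c_t(x)\}_{t\ge0}$ spans $\mathbb R^n$. Note that
$$c_{s+t}(x)=J(x)\cdots J(\psi^{s-1}x)\,c_t(\psi^sx).\tag{4}$$
If $A$ is invertible and $\sigma'>0$, every layer $J$ in (4) is invertible. Then $x$ is controllable as soon as one point in its past is. This is the form in which we use layer-by-layer inversion.

To perturb observations, embed $M$ smoothly in a Euclidean space. Let $p_1,p_2,\dots$ be the monomials restricted to $M$, scaled so that $\|p_j\|_{C^2}\le2^{-j}$. For $\varepsilon>0$, put
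$$\omega_z:=\omega+\varepsilon\sum_jz_jp_j,\qquad z\in Z:=[-1,1]^{\mathbb N},\tag{5}$$
where the $z_j$ are independent and uniform. Polynomials are dense in $C^1(M)$, and they interpolate any values and differentials at finitely many points.

## 3 Embedding Guarantees

We make one assumption each on the activation, the dynamics and the weights.

**Assumption 1. Analytic, increasing activation:** *$\sigma$ is real-analytic on $\mathbb R$ and $0<\sigma'\le1$.*

**Assumption 2. Generic dynamics:** *$\phi$ has at most countably many periodic points. At each point of minimal period $q$, the map $D\phi^q$ has $m$ distinct complex eigenvalues.*

Assumption 2 is generic, by the Kupka–Smale theorem and a local perturbation of each periodic orbit. Similar conditions appear in Takens (1981).

Let $r_*$ be the fixed point of $F(\cdot,0)$. Set $S_*:=\operatorname{diag}\sigma'(Ar_*+b)$, $J_*:=S_*A$ and $v_*:=S_*W$.

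**Assumption 3. Nondegenerate weights:** *$A$ is invertible, and $v_*,J_*v_*,\dots,J_*^{n-1}v_*$ are linearly independent.*

The next result, proved in Appendix B, shows that an arbitrarily small change of the weights enforces this condition.

**Proposition 1.** *Under Assumption 1, the weights satisfying Assumption 3 form an open subset of $\Theta$ of full Lebesgue measure.*

For tanh without bias, Assumption 3 simply says that $A$ and $[W,AW,\dots,A^{n-1}W]$ are invertible. Our main results are proved in Appendix C.

**Theorem 1. (generic embedding)** *Suppose that Assumptions 1 and 2 hold and that $n\ge2m+1$.*

*(a) Let $\theta\in\Theta$ satisfy Assumption 3. Let $\mathcal O_\theta$ be the set of observations for which $f$ is a $C^1$ embedding and every point of $M$ is controllable. Then $\mathcal O_\theta$ is open and dense in $C^1(M)$.*

*(b) The pairs $(\theta,\omega)$ for which $f$ is a $C^1$ embedding form an open and dense subset of $\Theta\times C^1(M)$. For each $\omega$ in a residual set, the weights with this property are open and dense in $\Theta$.*

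**Theorem 2. (random weights)** *Suppose that Assumptions 1 and 2 hold. Fix $\omega\in C^1(M)$ and $\varepsilon>0$, and drive the network with $\omega_z$.*

*(a) Let $X\subset M$ be compact, with upper box dimension less than $n/2$. For almost every $z$, the map $f$ is injective on $X$ for Lebesgue-almost every $\theta\in\Theta$.*

*(b) Let $\phi$ and $\omega$ be $C^2$, and let $n\ge2m+1$. For almost every $z$, the map $f$ is a $C^2$ embedding for Lebesgue-almost every $\theta$ with $aL^2<1$.*

We add three remarks on these statements.

**Near-isometry:** Since $M$ is compact, a $C^1$ embedding satisfies
$$\iota\,d(x,y)\le\|f(x)-f(y)\|_2\le\kappa\,d(x,y),\qquad x,y\in M,\tag{6}$$
for some $0<\iota\le\kappa$. This is the stable injectivity that Latorre Gómez et al. (2019) require of a generator. We do not estimate $\iota$.

**Genericity of the observation:** This cannot be dropped, because a constant $\omega$ gives a constant $f$. On the other hand, neither $W$ nor $\omega$ has to be small, so the neurons may operate far from their linear range.

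**Choice of activation:** Assumption 1 covers tanh, the logistic function, arctan and softplus. Hart et al. (2020) also allow sigmoids that are merely $C^1$, and we do not prove the conjecture for each such sigmoid. Convolution with a narrow Gaussian makes it satisfy Assumption 1. Our results thus apply after a change of the activation that is arbitrarily $C^1$-small on compact sets.

## 4 Related Work

Takens (1981) proved that delay coordinates are generically embeddings, and Sauer et al. (1991) obtained almost-sure and fractal versions. From these works we borrow the separate treatment of periodic points and the use of polynomial perturbations. Delay coordinates are linear in $\omega$, whereas $f$ is not.

The positive-probability theorem of Hart et al. (2020) comes from weights close to those of a delay line. Grigoryeva et al. (2021) study the differentiability of $f$; part (i) of Lemma 4 below is known and is included for completeness. The closest result to Theorem 1 is that of Grigoryeva et al. (2023), who treat linear networks. Our computation at periodic points is a version of theirs. Hart (2025) proves an embedding theorem for generic reservoir maps, which does not decide the question within the finite-dimensional family (1).

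In control theory, Sontag and Wirth (1998) show that generic input sequences of suitable analytic systems have controllable linearizations. Lemma 7 needs more. A single observation generates an $m$-parameter family of input sequences, and every member of this family must have that property.

An embedding need not yield a stable forecaster, because the reconstructed system has additional Lyapunov exponents transverse to $f(M)$ (Lu et al., 2018; Berry and Das, 2023). Assuming an embedding, Hart et al. (2020) reproduce structurally stable systems with a linear readout after enlarging the network. Theorem 3 uses a nonlinear readout, but adds no recurrent neurons and needs no structural stability. Its proof uses a finite-horizon argument familiar from model predictive control (Grimm et al., 2005).

## A Forecasting with Echo State Networks

To forecast, one replaces the next observation by a *readout* $h$ of the current state and iterates $\Psi_h(r):=F(r,h(r))$. If $h\circ f=\omega\circ\phi$, then (2) gives $\Psi_h\circ f=f\circ\phi$. The next result, proved in Appendix J, controls the trajectories that leave $f(M)$.

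**Theorem 3. (stable forecasting)** *In the setting of Theorem 1(a), let $\omega\in\mathcal O_\theta$ and $\lambda\in(0,1)$. There exist $h\in C^1(\mathbb R^n)$ with $h\circ f=\omega\circ\phi$, and constants $C,\delta_0>0$, with the following property. If $\|\tilde h-h\|_\infty\le\delta\le\delta_0$ and $\operatorname{dist}(r,f(M))\le\delta_0$, then*
$$\operatorname{dist}(\Psi_{\tilde h}^t(r),f(M))\le C\lambda^t\operatorname{dist}(r,f(M))+C\delta,\qquad t\ge0.$$
*Moreover, the map induced by $D\Psi_h^t$ on the normal bundle of $f(M)$ has norm at most $C\lambda^t$.*

In particular, all transverse Lyapunov exponents are at most $\log\lambda$. Only uniform accuracy is required of $\tilde h$.

## B Proof of Proposition 1

By the implicit function theorem, $r_*$ is analytic in $A$. Hence
$$\det A\cdot\det[v_*,J_*v_*,\dots,J_*^{n-1}v_*]$$
is analytic on the connected set $\Theta$, and it suffices to find one point where it is nonzero.

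Take $W=(1,\dots,1)^\top$ and $A=s\operatorname{diag}(i/\sigma'(b_i))_{i\le n}$ with $s>0$ small. Then $J_*$ is diagonal with distinct entries $s(i+O(s))$, and $v_*$ has no zero entry. The second determinant is therefore a nonzero multiple of a nonzero Vandermonde determinant. ∎

## C Proof of Theorems 1 and 2

Assumptions 1 and 2 are in force throughout. We list six lemmas, which are proved in Appendices D–I. The first two are general tools.

**Lemma 4.** *Let $\theta\in\Theta$ and $\omega\in C^1(M)$.*

*(i) The map $f$ is $C^1$, with $Df=\sum_tc_t\,d(\omega\circ\psi^t)$, and*
$$\|c_t\|_\infty\le Ca^t,\qquad\|Dc_t\|_\infty\le C(t+1)(aL)^t.\tag{7}$$

*(ii) The map $(\theta,\omega)\mapsto f$ is $C^1$ from $\Theta\times C^1(M)$ to $C^1(M,\mathbb R^n)$. Its derivative in $\omega$ is $\mathcal E\eta:=\sum_tc_t\,(\eta\circ\psi^t)$.*

*(iii) If $\phi$ is $C^2$ and $aL^2<1$, then $\omega\mapsto f$ is continuous from $C^2(M)$ to $C^2(M,\mathbb R^n)$.*

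**Lemma 5.** *Let $Y$ be a manifold, and let $Y_0\subset Y$ be closed with Hausdorff dimension less than $k$. Let $G:Z\times Y\to\mathbb R^k$ be continuous, together with its derivatives in $y$ and in each $z_j$. Call a zero $(z,y)$ regular if the vectors $\partial G/\partial z_j$ span $\mathbb R^k$ there. For almost every $z$, there is no regular zero with $y\in Y_0$.*

In the next two lemmas, $\theta\in\Theta$ satisfies Assumption 3 and the observation is $\omega_z$.

**Lemma 6.** *For almost every $z$, all periodic points are controllable and $f$ separates them. If $n\ge m$, then $Df$ is also injective at each of them.*

**Lemma 7.** *For almost every $z$, all aperiodic points are controllable.*

The last two lemmas convert controllability into freedom to move $f$.

**Lemma 8.** *Suppose that every point is controllable. If $x\ne y$ are not both periodic, then $\eta\mapsto\mathcal E\eta(x)-\mathcal E\eta(y)$ maps the polynomials onto $\mathbb R^n$.*

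**Lemma 9.** *Every controllable aperiodic point is the center of a closed coordinate ball $U$ such that $\eta\mapsto(\mathcal E\eta)|_U$ maps $C^1(M)$ onto $C^1(U,\mathbb R^n)$.*

**Injectivity.** Fix $\theta$ satisfying Assumption 3, and let $X$ be as in Theorem 2(a). The set $X\times X$ has Hausdorff dimension less than $n$. Apply Lemma 5 to $G(z,x,y)=f(x)-f(y)$ with $Y_0=X\times X$. By Lemmas 6–8, for almost every $z$, every zero with $x\ne y$ is regular. Consequently,
$$\text{for almost every }z,\text{ every point is controllable and }f|_X\text{ is injective.}\tag{8}$$

**Proof of Theorem 2.** The sets of $(\theta,z)$ on which the conclusions fail are countable unions of compact sets, hence measurable. By Proposition 1 and Fubini's theorem, we may fix $\theta$ satisfying Assumption 3. Part (a) is then (8).

For (b), apply Lemma 5 to $G(z,x,\xi)=Df(x)\xi$ on the unit tangent bundle, which has dimension $2m-1<n$. Lemma 4 supplies the required regularity. For almost every $z$, there is no zero over a periodic point, by Lemma 6. Every other zero is regular, by Lemmas 7 and 9 and the density of polynomials in $C^1(M)$. Thus $f$ is almost surely an immersion. It is also injective, by (8) with $X=M$, and so it is an embedding. ∎

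**Proof of Theorem 1.** Here $Df$ is only continuous, so Lemma 5 cannot be applied to it.

Embeddings form an open subset of $C^1(M,\mathbb R^n)$. By compactness, every point is controllable if and only if $\sum_{t<K}c_tc_t^\top$ is positive definite on $M$ for some $K$. This is also an open condition. Hence $\mathcal O_\theta$ is open, by Lemma 4(ii).

For density, start from any $\omega$. By Lemmas 6 and 7, after an arbitrarily small perturbation, every point is controllable and the compact set
$$\Sigma:=\{x:Df(x)\text{ is not injective}\}$$
contains no periodic point. Cover $\Sigma$ by the interiors of finitely many balls $U_i$ from Lemma 9.

Surjective bounded operators between Banach spaces form an open set. Moreover, a $C^1$ map whose derivative is everywhere surjective is open (Graves, 1950). Therefore each map $\omega'\mapsto f|_{U_i}$ is continuous and open on some neighborhood $\mathcal V$ of $\omega$. Shrink $\mathcal V$ so that $f$ remains an immersion on the compact set $M\setminus\bigcup_i\operatorname{int}U_i$.

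Since $n\ge2m$, immersions are open and dense in $C^1(U_i,\mathbb R^n)$ (Hirsch, 1976, Chapter 2). Their preimages are thus open and dense in $\mathcal V$. Intersecting these finitely many sets gives observations arbitrarily close to $\omega$ for which $f$ is an immersion on all of $M$.

Perturb such an observation once more by (5), with $\varepsilon$ so small that $f$ remains an immersion. By (8) with $X=M$, the result lies in $\mathcal O_\theta$ almost surely. This proves (a).

In (b), openness follows from Lemma 4(ii), and density from (a) and Proposition 1. For the last claim, take $\omega\in\bigcap_\theta\mathcal O_\theta$, where $\theta$ ranges over a countable dense set of weights satisfying Assumption 3. ∎

## D Proof of Lemma 4

Let $\mathcal Tg:=\sigma(A\,g\circ\psi+W\omega+b)$, so that $\mathcal T^k0\to f$ uniformly. The chain rule gives
$$D(\mathcal T^k0)=\sum_{t<k}c_t^{(k)}\,d(\omega\circ\psi^t),$$
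where $c^{(k)}_t$ is (3) with the slopes evaluated along the iterates. We have $\|c_t^{(k)}\|_\infty\le\|W\|a^t$, and $c_t^{(k)}\to c_t$ uniformly as $k\to\infty$. Also $\|d(\omega\circ\psi^t)\|_\infty\le CL^t$. Since $aL<1$, the derivatives converge uniformly to the stated series.

It follows that $S$ is $C^1$. The product (3) has $t$ factors $A$ and $t+1$ factors $S\circ\psi^i$, each with derivative at most $CL^t$. This gives (7).

Since $\sigma$ is smooth, $\mathcal T$ is a $C^1$ function of $(g,\theta,\omega)$ in the $C^1$ norms. Its derivative in $g$ at $f$ is $\mathcal Jg=J\,(g\circ\psi)$. The same product estimate gives $\|\mathcal J^t\|_{C^1\to C^1}\le C(t+1)(aL)^t$. Hence $I-\mathcal J$ is invertible, and the implicit function theorem yields (ii) with $\mathcal E\eta=\sum_t\mathcal J^t(v\eta)$.

For (iii), the chain rule gives $\|\omega\circ\psi^t\|_{C^2}\le C(t+1)L^{2t}$. By (7), the $t$-th term of the series for $Df$ has $C^1$ norm at most $C(t+1)(aL^2)^t$, locally uniformly in $\omega$. Each term is continuous in $\omega$, which proves the claim. ∎

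## E Proof of Lemma 5

Fix a set $I$ of $k$ indices. The zeros with $y\in Y_0$ and $\det(\partial G/\partial z_I)\ne0$ form a countable union of compact sets, so their projection to $Z$ is measurable.

Freeze the coordinates outside $I$, and discard the null boundary of $[-1,1]^I$. By the implicit function theorem, these zeros lie on countably many $C^1$ graphs $z_I=g(y)$. A $C^1$ map does not increase Hausdorff dimension, so the corresponding values of $z_I$ form a null subset of $\mathbb R^k$. Apply Fubini's theorem and take the union over $I$. ∎

## F Proof of Lemma 6

Let $x$ have minimal period $q$. Put
$$u_t=\omega_z(\psi^tx),\qquad\ell_t=d(\omega_z\circ\psi^t)(x),\qquad\Lambda=D\psi^q(x),$$
so that $\ell_{t+q}=\ell_t\Lambda$. By interpolation, the vector $(u_t,\ell_t)_{t<q}$ has a density. The same holds jointly for two distinct orbits.

On the orbit of $x$, equation (2) is a finite contracting analytic system. Hence the values of $f$ and $c_t$ there are analytic in $u\in\mathbb R^q$. The linear map $H=Df(x)$ is the unique solution of
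$$H-J(x)\cdots J(\psi^{q-1}x)\,H\Lambda=\sum_{t<q}c_t(x)\ell_t,$$
because $(aL)^q<1$. It is therefore analytic in $(u,\ell)$.

Each of the countably many conditions in the lemma now follows from the nonvanishing of an analytic function. It suffices to show that each function is not identically zero. We test at $u=0$, where $c_t=J_*^tv_*$.

*Controllability.* At $u=0$, we have $\det[c_0,\dots,c_{n-1}]\ne0$ by Assumption 3.

*Separation.* Let $y\ne x$ be periodic. When the observation vanishes on the orbits of $x$ and $y$, the derivative of $f(x)-f(y)$ in the direction $\eta$ is
$$\sum_tJ_*^tv_*\,\big(\eta(\psi^tx)-\eta(\psi^ty)\big).$$
If the orbits differ, take $\eta=1$ on the first and $\eta=0$ on the second. The result is $(I-J_*)^{-1}v_*\ne0$. If $y=\psi^kx$ with $0<k<q$, take $\eta(\psi^tx)=\zeta^t$ with $\zeta=e^{2\pi i/q}$. The result is $(1-\zeta^k)(I-\zeta J_*)^{-1}v_*\ne0$, so the real or imaginary part of $\eta$ gives a nonzero derivative.

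*Immersion.* At $u=0$, the $m\times m$ minors of $H$ are polynomials in $\ell$, so we may test them at complex values. Let $e_1,\dots,e_m$ be an eigenbasis of $\Lambda$, and let $\gamma_i$ be a $q$-th root of the $i$-th eigenvalue. The $\gamma_i$ are distinct and satisfy $0<|\gamma_i|\le L$. The choice $\ell_t(e_i)=\gamma_i^t$ respects $\ell_{t+q}=\ell_t\Lambda$ and gives $He_i=(I-\gamma_iJ_*)^{-1}v_*$.

Suppose that $\sum_i\alpha_iHe_i=0$. Multiplying by $\prod_j(I-\gamma_jJ_*)$ gives $P(J_*)v_*=0$, where
$$P(s)=\sum_i\alpha_i\prod_{j\ne i}(1-\gamma_js).$$
Since $\deg P<m\le n$, Assumption 3 forces $P=0$. Evaluating at $s=1/\gamma_i$ gives $\alpha_i=0$. Thus $H$ is injective. ∎

## G Proof of Lemma 7

**One block of inputs.** By contraction, $\|f-r_*\|_\infty\le\|W\|\|\omega_z\|_\infty/(1-a)$. Hence one closed ball $Q$ contains $f(M)$ for every $z$.

For $K\ge n$, let $\Phi(r,u)$ be the state reached from $r$ under the input block $u\in\mathbb R^K$. Let $\Delta(r,u)$ be the Jacobian determinant of $\Phi$ with respect to the last $n$ inputs. Both are analytic on $\mathbb R^n\times\mathbb R^K$.

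Under zero input, the state converges to $r_*$ uniformly over $r\in Q$. Therefore
$$|\Delta(r,0)|\longrightarrow|\det[v_*,\dots,J_*^{n-1}v_*]|>0\qquad(K\to\infty),$$
uniformly on $Q$. Fix $K$ such that
$$\Delta(r,\cdot)\not\equiv0\qquad\text{for every }r\in Q.\tag{9}$$

**Many blocks.** Let $N=m+n+1$. Divide the observations $\omega_z(\psi^{NK-1}x),\dots,\omega_z(x)$ into consecutive blocks $u^1,\dots,u^N$, oldest first. We split off the infinite past by treating the state before the first block as a free variable $r\in\mathbb R^n$. Set $r^0=r$ and $r^j=\Phi(r^{j-1},u^j)$. For a tuple of multi-indices $\alpha=(\alpha_1,\dots,\alpha_N)$, define
$$G_\alpha(z,x,r):=\big((\partial_u^{\alpha_j}\Delta)(r^{j-1},u^j)\big)_{j=1}^N\in\mathbb R^N.$$
There are countably many tuples, and $\dim(M\times\mathbb R^n)<N$. By Lemma 5, for almost every $z$, no $G_\alpha$ has a regular zero. Fix such a $z$.

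**An uncontrollable point gives a regular zero.** Suppose that $x$ is aperiodic and not controllable, and take $r=f(\psi^{NK}x)$. Then $r^j=f(\psi^{(N-j)K}x)\in Q$, and
$$\Delta(r^{j-1},u^j)=\pm\det[c_0,\dots,c_{n-1}](\psi^{(N-j)K}x).$$
The layers in (4) are invertible, so no point in the past of $x$ is controllable. All $N$ determinants therefore vanish.

By (9) and analyticity, $\Delta(r^{j-1},\cdot)$ vanishes at $u^j$ to a finite order $s_j\ge1$. Choose $\alpha_j$ of length $s_j-1$ such that $\nabla_u\partial_u^{\alpha_j}\Delta(r^{j-1},u^j)\ne0$. Then $G_\alpha(z,x,r)=0$.

The $j$-th component of $G_\alpha$ has nonzero gradient in block $j$ and does not depend on later blocks. Its Jacobian in $(u^1,\dots,u^N)$ is thus block triangular, and $G_\alpha$ has rank $N$ in these variables. The $NK$ observed points are distinct, so interpolation lets the $z_j$ vary these inputs independently. The zero is regular, a contradiction. ∎

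## H Proof of Lemma 8

By (7), the map in question is continuous in the supremum norm of $\eta$. Its range on polynomials is a subspace of $\mathbb R^n$, hence closed, and so equals its range on continuous functions. By dominated convergence along shrinking bump functions, this range also contains the value of the series when $\eta$ is the indicator of a single point.

We may assume that $x$ is aperiodic. If $y$ is not on the two-sided orbit of $x$, the indicator of $\psi^tx$ gives $c_t(x)$. These vectors span $\mathbb R^n$.

Otherwise, after exchanging $x$ and $y$ if necessary, $y=\psi^kx$ with $k\ge1$. By (4), the indicator of $\psi^ty$ gives
$$c_{k+t}(x)-c_t(y)=\big(J(x)\cdots J(\psi^{k-1}x)-I\big)c_t(y).$$
The matrix in parentheses is invertible because $a^k<1$, and the vectors $c_t(y)$ span $\mathbb R^n$. ∎

## I Proof of Lemma 9

Let $x$ be the given point, and choose $t_1,\dots,t_n$ such that the $c_{t_i}(x)$ form a basis. Let $U_\rho$ be the closed coordinate ball of small radius $\rho$ about $x$. We use the norm
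$$\|g\|_\rho:=\rho^{-1}\|g\|_\infty+\|Dg\|_\infty.$$
The constants below do not depend on $\rho$.

Every $g\in C^1(U_\rho,\mathbb R^n)$ can be written uniquely as $\sum_ic_{t_i}g_i$, with $\|g_i\|_\rho\le C\|g\|_\rho$. Rescaling a fixed linear extension operator for the unit ball gives extensions $\hat g_i\in C^1(M)$, supported in $U_{2\rho}$, with $\|\hat g_i\|_\rho\le C\|g\|_\rho$. Put $\mathcal Rg:=\sum_i\hat g_i\circ\phi^{t_i}$. On $U_\rho$,
$$\mathcal E\mathcal Rg-g=\sum_i\sum_{t\ne t_i}c_t\,(\hat g_i\circ\psi^{t-t_i}).\tag{10}$$

Fix $T>\max_it_i$. Since $x$ is aperiodic, all terms with $t\le T$ vanish on $U_\rho$ once $\rho$ is small enough. By the product rule and (7), a term with $t>T$ has norm at most
$$\big(\|c_t\|_\infty L^t+\rho\|Dc_t\|_\infty\big)\|\hat g_i\|_\rho\le C(t+1)(aL)^t\|g\|_\rho.$$
Choose $T$ large and then $\rho$ small, so that (10) has norm at most $\frac12\|g\|_\rho$. Then $g\mapsto(\mathcal E\mathcal Rg)|_{U_\rho}$ is invertible by a Neumann series, which proves surjectivity. ∎

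## J Proof of Theorem 3

Let $E_x$ be the orthogonal complement of $Df(x)T_xM$, and let $\Pi_x$ be the orthogonal projection onto it. Since $f(M)$ is a compact $C^1$ submanifold, there is a compactly supported $C^1$ function $h_0$ with $h_0\circ f=\omega\circ\phi$. The derivative
$$D\Psi_{h_0}(f(x))=J(\phi x)+v(\phi x)\,dh_0(f(x))$$
maps tangent spaces of $f(M)$ to tangent spaces. Define $P_x:=\Pi_{\phi x}D\Psi_{h_0}(f(x))|_{E_x}$ and $\beta_x:=\Pi_{\phi x}v(\phi x)$. With $\mu=\lambda/2$, consider the control system
$$\xi_{i+1}=\mu^{-1}\big(P_{\phi^ix}\xi_i+\beta_{\phi^ix}u_i\big),\qquad\xi_0=\xi\in E_x.\tag{11}$$

**Steering to zero.** Choose $K$ such that $c_0,\dots,c_{K-1}$ span $\mathbb R^n$ everywhere. In the system
$$y_{i+1}=J(\phi^{i+1}x)y_i+v(\phi^{i+1}x)s_i,\qquad y_0=\xi,$$
the input $s_i$ contributes $c_{K-1-i}(\phi^Kx)s_i$ to $y_K$. By compactness, we can achieve $y_K=0$ with $|s_i|\le C\|\xi\|$, uniformly in $x$. Then
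$$\xi_i=\mu^{-i}\Pi_{\phi^ix}y_i,\qquad u_i=\mu^{-i}\big(s_i-dh_0(f(\phi^ix))y_i\big)$$
solves (11) and reaches zero. Its total cost $\sum_i(\|\xi_i\|^2+u_i^2)$ is at most $B\|\xi\|^2$, with $B$ independent of $x$.

**A continuous feedback.** Let $V_j(x,\xi)$ be the minimum of $\sum_{i<j}(\|\xi_i\|^2+u_i^2)$ subject to (11). It is a quadratic form in $\xi$, continuous in $x$, and $\|\xi\|^2\le V_j\le B\|\xi\|^2$ for $j\ge1$.

An optimal trajectory has some time $i<j$ with $\|\xi_i\|^2\le B\|\xi\|^2/j$. Following it until that time and then steering to zero shows that
$$V_{j+1}(x,\xi)\le V_j(x,\xi)+B^2\|\xi\|^2/j.$$
Fix $j\ge B^2$. In the identity
$$V_{j+1}(x,\xi)=\|\xi\|^2+\min_u\big\{u^2+V_j\big(\phi x,\mu^{-1}(P_x\xi+\beta_xu)\big)\big\},$$
the unique minimizer $u=k_x\xi$ is linear in $\xi$ and continuous in $x$. The last two displays give
$$V_j\big(\phi x,(P_x+\beta_xk_x)\xi\big)\le\mu^2V_j(x,\xi).$$
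Hence a product of $t$ consecutive maps $P+\beta k$ has norm at most $\sqrt B\mu^t$.

**The readout.** We use the following case of Whitney's extension theorem (Whitney, 1934). Suppose that a continuous covector field $\ell$ on a compact subset of $\mathbb R^n$ satisfies $\ell_r(r'-r)=o(\|r'-r\|)$ uniformly on that set. Then some $C^1$ function vanishes on the set and has differential $\ell$ there.

By (6) and the uniform continuity of $Df$, this applies to $\ell_{f(x)}=k_x\Pi_x$. Call the resulting function $h_1$, cut off to have compact support, and put $h=h_0+h_1$. The map induced by $D\Psi_h$ on the normal bundle is $P+\beta k$. This proves the last claim of the theorem.

**Attraction.** Write $e(r)=\operatorname{dist}(r,f(M))$, and choose $\tau\ge1$ with $\sqrt B\mu^\tau\le\lambda^\tau/2$. If $f(x)$ is a nearest point to $r$, then $\xi=r-f(x)\in E_x$, and
$$\Psi_h^\tau(r)=f(\phi^\tau x)+D\Psi_h^\tau(f(x))\xi+o(\|\xi\|)$$
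uniformly in $x$. The tangential part of the linear term changes the distance to $f(M)$ by only $o(\|\xi\|)$. Thus there is $e_*>0$ such that $e(\Psi_h^\tau r)\le\lambda^\tau e(r)$ whenever $e(r)\le e_*$.

The map $\Psi_h$ is globally Lipschitz, and $\|\Psi_{\tilde h}-\Psi_h\|_\infty\le\|W\|\delta$. Therefore
$$e(\Psi_{\tilde h}^\tau r)\le\lambda^\tau e(r)+C'\delta\qquad\text{whenever }e(r)\le e_*.$$
Take $\delta_0\le e_*$ with $C'\delta_0\le(1-\lambda^\tau)e_*$. The inequality can then be iterated, which proves the bound at multiples of $\tau$. The Lipschitz property covers the intermediate times, after enlarging $C$. ∎
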